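\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\app}{\mathcal{A}}
\newcommand{\hel}{\mathsf{H}}
\newcommand{\hh}{\widehat h}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\nh}[1]{\lVert #1\rVert_{\HH}}

\title{Minimax extrapolation by quantile SVMs with heavy tailed inputs: from the median to extreme levels}
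\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leroux, Dombry and Sabourin (2026) train a quantile Support Vector Machine (SVM) on the angles of the $k$ largest among $n$ heavy tailed covariates. They bound its excess risk at infinity by an approximation error, a threshold bias, and a variance term of order $1/(\lambda k)$, where $\lambda$ is the penalty parameter.

We sharpen the last two terms. The distance to the limit law, which their bias divides by $\lambda$, can be replaced by its square. At level $\tau$, the variance term gains a factor $p=\min(\tau,1-\tau)$, down to $p=1/k$, as soon as the kernel space contains a positive function. This holds with high probability, with no logarithmic loss, and with no moment, density or capacity condition.

Under their approximation assumption with exponent $\beta$ and a second order condition with exponent $\rho$, we deduce that the minimax excess risk has order $\{p\min(p,n^{-2\rho/(1+2\rho)})\}^{\beta/(1+\beta)}$ for every kernel. We also find its exact dependence on the confidence level. The gain over the earlier bound is a power of $n$, already for the median.
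\end{abstract}

\section{Introduction}

Suppose that the conditional $\tau$-quantile of a real response $Y$ given a covariate $X\in\R^d$ is to be learned from $n$ independent copies of $(X,Y)$. The usual guarantees average the error over the law of $X$, so they say little about inputs larger than those in the sample. When $X$ is regularly varying, extrapolation to such inputs is possible. One fits a function of the angle $X/\|X\|$ to the $k$ largest observations, and judges it by its risk conditionally on $\|X\|\ge t$, as $t\to\infty$.

Two questions follow. The first is how fast this limiting risk can decrease with $n$, once the bias caused by a finite threshold is accounted for. The second is how the answer depends on $\tau$. In flood protection, for instance, the level that the river exceeds with small probability matters more than its median level.

\paragraph{Related works}
Learning on extreme covariates was developed for classification by \citet{JCS} and for least squares by \citet{CHS}; see \citet{EGS} for a survey. The closest work is that of \citet{LDS}, hereafter LDS, who introduced the framework and the algorithm studied here. Their Theorems 3.1 and 3.3 show that, at a fixed confidence level, the excess asymptotic risk of the SVM $\hh$ satisfies
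\begin{equation}\label{eq:LDS}
\exc(\hh)+\lambda\nh{\hh}^2\le \app(\lambda)+B(n,k,\lambda)+O\Big(\frac{\max(\tau,1-\tau)^2}{\lambda k}\Big).
\end{equation}
Here $\app$ is the approximation error. The bias $B$ is twice the largest gap between the risk at the threshold and the risk at infinity, over the ball of radius $\max(\tau,1-\tau)/\lambda$ of the kernel space. LDS show that it vanishes for fixed $\lambda$, and give no rate for it.

Without extrapolation, kernel quantile regression at a fixed level is well understood \citep{TLSS}, and faster rates hold under noise and capacity conditions \citep{SC11,WF}. The general high probability bounds that avoid such conditions involve the squared Lipschitz constant of the loss, as \eqref{eq:LDS} does \citep{SSS,KZ}. That constant does not decrease as $\tau\to1$. For linear models and local smoothing, by contrast, asymptotic theory covers all levels at which the expected number of exceedances diverges \citep{Che,DGG}. We know of no such guarantee for SVMs.

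\paragraph{Purpose and contributions}
We keep the algorithm of LDS and replace \eqref{eq:LDS} by a bound that is sharp in the sample size, the level and the confidence at once (Theorem~\ref{thm:main}). To compare the two, let $p=\min(\tau,1-\tau)$ and let $\eta$ be the Hellinger distance between the law of the retained observations and its limit. The last two rows below assume $\app(\lambda)\le\lambda^\beta$ and $\eta\lesssim(k/n)^\rho$, with the best choice of $k$ and $\lambda$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & from \eqref{eq:LDS} & this paper\\ \hline
variance & $1/(\lambda k)$ & $(p+1/k)/(\lambda k)$\\
threshold bias & $\eta/\lambda$ & $(p+\eta^2)\,\eta^2/\lambda$\\
rate & $\big(n^{-\rho/(1+\rho)}\big)^{\beta/(1+\beta)}$ & $\big(p\,n^{-2\rho/(1+2\rho)}\big)^{\beta/(1+\beta)}$\\
informative when & $p\gg n^{-\rho/(2+2\rho)}$ & $p\gg n^{-2\rho/(1+2\rho)}$\\ \hline
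\end{tabular}
\end{center}
A bound is called informative here if it is of smaller order than the worst case risk of a suitable constant predictor. Theorem~\ref{thm:minimax} shows that no method improves the last two entries of the right column, whatever the kernel. The bias is also squared when the convergence to the limit is only weak, which covers singular angular measures. Finally, for Pareto-type responses the SVM estimates high quantiles with vanishing relative error as soon as $kp\to\infty$ and $\eta^2/p\to0$ (Corollary~\ref{cor:ratio}).

The main difficulty is the factor $p$ in a high probability bound. We obtain it by adding independent observations to the sample, and summing products of their dual weights over all the orders in which they can be removed.

Section~\ref{sec:frame} sets out the framework and gives examples. Section~\ref{sec:stats} states the results, and the Appendix contains the proofs.

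\section{Framework}\label{sec:frame}
Fix a norm $\|\cdot\|$ on $\R^d$, with unit sphere $\Sp$, and put $\theta(x)=x/\|x\|$. We write $Q\varphi=\int\varphi\ud Q$ and $z_+=\max(z,0)$. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Quantile regression}
Let $\tau\in(0,1)$ and $p=\min(\tau,1-\tau)$. To avoid moment conditions on $Y$, one subtracts from the pinball loss its value at the prediction $0$ \citep{CVS,LDS}. This gives
\[
\ell(y,z)=(y-z)_+-y_++(1-\tau)z .
\]
The function $\ell$ is convex in $z$, is $1$-Lipschitz in each argument, and satisfies $|\ell(y,z)|\le|z|$. It is unchanged when $(y,z,\tau)$ is replaced by $(-y,-z,1-\tau)$. We therefore assume from now on that $\tau\ge1/2$, so that $p=1-\tau$.

\subsection{The extreme covariate setting}
We work throughout under the two standing assumptions of LDS. We also assume that $\|X\|$ has no atom, so that the $k$ largest observations are well defined.

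\begin{assumption}[Regular variation]\label{as:rv}
As $t\to\infty$, the law of $(X/t,Y)$ given $\|X\|\ge t$ converges weakly to that of a pair $(X_\infty,Y_\infty)$, where $\|X_\infty\|$ is a Pareto variable.
\end{assumption}

Let $P_t$ be the law of $(\theta(X),Y)$ given $\|X\|\ge t$. Let $P_\infty$ be the law of $(\Theta_\infty,Y_\infty)$, where $\Theta_\infty=\theta(X_\infty)$. Then $P_t\to P_\infty$ weakly. Denote by $q$ the conditional $\tau$-quantile of $Y$ given $X$, and by $h_\infty$ that of $Y_\infty$ given $\Theta_\infty$.

\begin{assumption}[Regularity and stability]\label{as:reg}
The function $h_\infty$ is continuous on $\Sp$, and $\EE[\,|q(X)-h_\infty(\theta(X))|\mid\|X\|\ge t\,]\to0$ as $t\to\infty$.
\end{assumption}

The asymptotic risk of a predictor $f$ is $\risk_\infty(f)=\limsup_{t\to\infty}\EE[\ell(Y,f(X))\mid\|X\|\ge t]$, and $\risk_\infty^*$ is its infimum. For a probability $Q$ on $\Sp\times\R$, put $\risk_Q(h)=\int\ell(y,h(\theta))\ud Q$. Theorem 2.1 of LDS states that $\risk_\infty(h\circ\theta)=\risk_{P_\infty}(h)$ for continuous $h$, and that $\risk_\infty^*=\risk_{P_\infty}(h_\infty)$. The excess asymptotic risk is thus
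\[
\exc(h):=\risk_\infty(h\circ\theta)-\risk_\infty^*=\risk_{P_\infty}(h)-\risk_{P_\infty}(h_\infty)\ge0 .
\]

Let $K$ be a continuous positive semidefinite kernel on $\Sp$ with $\max_\theta K(\theta,\theta)=1$. Let $\HH$ be its reproducing kernel Hilbert space and $K_\theta=K(\theta,\cdot)$. Then $\HH$ is separable and $\|h\|_\infty\le\nh h$. We measure threshold effects in two ways:
\[
\hel^2(P,Q)=\int\big(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\big)^2,\qquad
\varepsilon(Q)=\sup_{h\in\HH}\frac{|\risk_Q(h)-\risk_{P_\infty}(h)|}{1+\nh h}.
\]
The Hellinger distance $\hel$ is a classical tool for extremes \citep{Rei}, and $\varepsilon$ is a normalized form of the discrepancy of \citet{MMR}. For $u>0$, let
\[
\eta(u)=\sup_{t:\ \PP(\|X\|\ge t)\le u}\hel(P_t,P_\infty),\qquad
\bar\varepsilon(u)=\sup_{t:\ \PP(\|X\|\ge t)\le u}\varepsilon(P_t).
\]

\begin{lemma}\label{lem:eps}
Under Assumption~\ref{as:rv}, $\bar\varepsilon(u)\to0$ as $u\to0$.
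\end{lemma}

\subsection{Examples}
LDS verify Assumptions~\ref{as:rv} and~\ref{as:reg} in the next two models (their Examples 2.1 and 2.2).

\begin{example}[Additive noise]
Let $Y=g(X)+\xi$, with $X$ regularly varying, $\xi$ independent of $X$, and $\sup_{\|x\|\ge t}|g(x)-g_\infty(\theta(x))|\to0$. Suppose that $g_\infty$ and $\theta\mapsto K_\theta$ are Lipschitz. Couple the angles, use the same noise, and apply \eqref{eq:equi} below. This bounds $\varepsilon(P_t)$ by the above supremum plus a multiple of the $1$-Wasserstein distance between the angular margins of $P_t$ and $P_\infty$. These margins may be mutually singular.
\end{example}

\begin{example}[A missing component]\label{ex:missing}
Let $Y=Z/\|X\|$, where $(X,Z)$ has a uniformly regularly varying density. Suppose that the limit density $\pi_\infty$ is positive and continuous on $\R^{d+1}\setminus\{0\}$, and homogeneous of degree $-\alpha-d-1$. Scheff\'e's lemma gives $\eta(u)\to0$. Given $\Theta_\infty=\theta$, the density of $Y_\infty$ is proportional to $\pi_\infty(\theta,y)$, which equals $y^{-\alpha-d-1}\pi_\infty(\theta/y,1)$ for $y>0$. Hence, with $\nu=\alpha+d$ and some continuous function $s>0$,
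\begin{equation}\label{eq:tail}
\sup_{\theta\in\Sp}\big|(y/s(\theta))^{\nu}\,\PP(Y_\infty>y\mid\Theta_\infty=\theta)-1\big|\longrightarrow0\qquad(y\to\infty).
\end{equation}
For a centered Student vector with $\alpha$ degrees of freedom, the density on $\{\|x\|\ge t\}$ is a multiple of $\pi_\infty$ up to a factor $1+O(t^{-2})$. In that case $\eta(u)=O(u^{2/\alpha})$.
\end{example}

\subsection{Notations and algorithm}
Order the sample so that $\|X_{(1)}\|>\dots>\|X_{(n)}\|$. For $1\le k<n$ and $\lambda>0$, the estimator of LDS is
\[
\hh=\operatorname*{argmin}_{h\in\HH}\ \frac1k\sum_{i=1}^k\ell\big(Y_{(i)},h(\theta(X_{(i)}))\big)+\lambda\nh h^2 .
\]
We denote the observed threshold by $T=\|X_{(k+1)}\|$, and the approximation error by
\[
\app(\lambda)=\min_{h\in\HH}\big\{\exc(h)+\lambda\nh h^2\big\}.
\]
The gain at extreme levels involves the constant
\[
\kappa=\inf\{\nh g:\ g\in\HH,\ g\ge1\text{ on }\Sp\}\in[1,\infty].
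\]
If $K$ is positive, as the Gaussian, Laplace and Mat\'ern kernels are, then $\kappa\le1/\min K$. For any $K$, the kernel $(1+K)/2$ has $\kappa\le\sqrt2$. Passing to this kernel multiplies norms by at most $\sqrt2$, so its approximation error is at most $\app(2\lambda)$.

\section{Statistical guarantees}\label{sec:stats}

\subsection{Preliminary results on SVM solutions}
Call a measurable function $a:\Sp\times\R\to[0,1]$ \emph{admissible} for $h$ if $a=1$ where $y>h(\theta)$ and $a=0$ where $y<h(\theta)$. The next lemma puts standard optimality conditions \citep[Chapter 5]{SC08} in the form we need. Its second item is a version of the quantile property of \citet{TLSS}.

\begin{lemma}[Dual weights]\label{lem:dual}
Let $\mu$ be a finite measure on $\Sp\times\R$ with mass $|\mu|>0$, and let $\Lambda>0$. The functional $F(h)=\int\ell(y,h(\theta))\ud\mu+\Lambda\nh h^2$ has a unique minimizer $h_\mu$ in $\HH$, and the following hold.
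\begin{enumerate}
\item There is an $a$, admissible for $h_\mu$, such that $2\Lambda h_\mu=\int(a-p)K_\theta\ud\mu$.
\item Every such $a$ satisfies $\int a\ud\mu\le\kappa\,(p|\mu|+2\Lambda\nh{h_\mu})$.
\item Let $a_0$ be admissible for some $h_0\in\HH$, and put
\[
G=2\Lambda h_0-\int(a_0-p)K_\theta\ud\mu,\qquad
\psi_h=(1-a_0)(y-h(\theta))_++a_0(h(\theta)-y)_+ .
\]
Then, for all $h\in\HH$,
\begin{equation}\label{eq:identity}
F(h)-F(h_0)=\int\psi_h\ud\mu+\langle G,h-h_0\rangle+\Lambda\nh{h-h_0}^2 .
\end{equation}
Moreover, $\nh{h_\mu-h_0}\le\nh G/(2\Lambda)$ and $\int\psi_{h_\mu}\ud\mu\le\nh G^2/(4\Lambda)$.
\end{enumerate}
\end{lemma}

\subsection{Decomposition of the excess asymptotic risk}
For a probability $Q$, let $h_{\lambda,Q}$ minimize $\risk_Q+\lambda\nh\cdot^2$, and define
\[
D_Q(h)=\risk_Q(h)+\lambda\nh h^2-\risk_Q(h_{\lambda,Q})-\lambda\nh{h_{\lambda,Q}}^2 .
\]
The bias in \eqref{eq:LDS} is a supremum over a ball of radius about $1/\lambda$. The penalty can absorb most of it.

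\begin{proposition}[Decomposition with a squared bias]\label{prop:dec}
For every probability $Q$ on $\Sp\times\R$ and every $h\in\HH$,
\[
\exc(h)+\lambda\nh h^2\le3\app(\lambda)+4\varepsilon(Q)+\frac{2\varepsilon(Q)^2}{\lambda}+2D_Q(h).
\]
\end{proposition}

\subsection{Bounding the variance term}
In the next two theorems, $Q$ is any probability on $\Sp\times\R$, which may depend on $T$. For $\delta\in(0,1)$ we set
\[
\zeta=\hel^2(P_T,Q)+\frac{\log(e/\delta)}{k}.
\]

\begin{theorem}[Control of the variance term]\label{thm:var}
Let $V=\min\{1,\ \kappa p+\kappa\lambda\nh{h_{\lambda,Q}}+\kappa^2\zeta\}$. Conditionally on $T$, with probability at least $1-\delta$,
\[
D_Q(\hh)\le \frac{CV\zeta}{\lambda}.
\]
\end{theorem}

To see where the difficulty lies, take $Q=P_T$ and suppose that $V\asymp p$. Bernstein's inequality places $\hh$ within about $r=\sqrt{p/k}/\lambda$ of $h_{\lambda,Q}$. A Rademacher bound on this ball, as used by LDS, has order $r/\sqrt k=\sqrt p/(\lambda k)$, which loses a factor $\sqrt p$.

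We use the dual weights instead, whose average has order $p$ by Lemma~\ref{lem:dual}. That these weights control leave-one-out errors, and hence expected risks, is classical \citep{Zha}. Expressing moments of a risk through several added observations is also a known device, from randomized geometry and scenario optimization \citep{GW,CG}. See \citet{HK} for a sharp deviation bound for the hard margin SVM. In our setting all $k$ observations may be support vectors, and only their total weight is small. The new step, Lemma~\ref{lem:order}, handles such fractional weights.

Combining Theorem~\ref{thm:var} with Proposition~\ref{prop:dec} gives the main result.

\begin{theorem}[Oracle inequality]\label{thm:main}
Conditionally on $T$, with probability at least $1-\delta$,
\[
\exc(\hh)+\lambda\nh{\hh}^2\le4\app(\lambda)+C\Big(\varepsilon(Q)+\frac{\varepsilon(Q)^2+\zeta\min\{1,\kappa p+\kappa^2\zeta\}}{\lambda}\Big).
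\]
\end{theorem}

The choices $Q=P_\infty$ and $Q=P_T$ give deterministic bounds.

\begin{corollary}\label{cor:main}
Let $\log(1/\delta)\le k<n$. Put $v=\log(e/\delta)/k$, $\eta=\eta(4k/n)$ and $\bar\varepsilon=\bar\varepsilon(4k/n)$. Each of the following holds with probability at least $1-2\delta$:
\begin{align}
\exc(\hh)+\lambda\nh{\hh}^2&\le4\app(\lambda)+C\kappa^2\,\frac{(\eta^2+v)(p+\eta^2+v)}{\lambda},\label{eq:strong}\\
\exc(\hh)+\lambda\nh{\hh}^2&\le4\app(\lambda)+C\Big(\bar\varepsilon+\frac{\bar\varepsilon^2+v\min\{1,\kappa p+\kappa^2v\}}{\lambda}\Big).\label{eq:weak}
\end{align}
\end{corollary}

\begin{remark}[Sharpness, and the role of $T$]
Let the angle be a constant $\theta_0$ with $K(\theta_0,\theta_0)=1$. Let $Y=\pm1/\lambda$ be independent of $X$ and positive with probability $p$. If $\widehat p$ is the fraction of positive responses among the $k$ retained ones, then $D_{P_T}(\hh)=(\widehat p-p)^2/(4\lambda)$. Its mean is $\tau(1-\tau)/(4\lambda k)$, so the order in Theorem~\ref{thm:var} is exact.

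LDS center their variance term at the $(1-k/n)$-quantile $t_{n,k}$ of $\|X\|$. With that centering the factor $p$ cannot be gained in general. Indeed, modify the example so that $Y>0$ whenever $\|X\|<t_{n,k}$. For $k\le n/2$, the retained observations below $t_{n,k}$ then shift $\widehat p$ by about $k^{-1/2}$.
\end{remark}

\subsection{Optimal learning rates}
Fix $b,c,\rho>0$ and $\beta\in(0,1]$. Let $\mathcal P$ be the set of laws that satisfy the standing assumptions and
\begin{equation}\label{eq:class}
\app(\lambda)\le c\lambda^\beta\quad\text{for all }\lambda>0,\qquad\qquad \eta(u)\le bu^\rho\quad\text{for all }u>0 .
\end{equation}
The first condition is Assumption 5 of LDS, and the second quantifies Assumption~\ref{as:rv}. The minimax excess risk at confidence $1-\delta$ is
\[
\mathcal M=\inf\Big\{r>0:\ \sup_{\mathcal P}\PP\big(\risk_\infty(\widehat f)-\risk_\infty^*>r\big)\le\delta\ \text{ for some estimator }\widehat f\Big\}.
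\]
Here $\widehat f$ may use all $n$ observations, and need not be a function of the angle.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\delta\in(0,1/8]$ and $\zeta_n=(\log(1/\delta)/n)^{2\rho/(1+2\rho)}$. For every kernel $K$ and all $n,d,\tau,c,\beta$,
\[
\mathcal M\asymp c^{\frac1{1+\beta}}\big(p\,\min\{p,\zeta_n\}\big)^{\frac{\beta}{1+\beta}},
\]
with constants that depend only on $b$ and $\rho$. If $\zeta_n>p$, a constant predictor attains this order. If $\zeta_n\le p$, it is attained by the SVM with kernel $(1+K)/2$ and
\[
k=\lfloor\log(1/\delta)/\zeta_n\rfloor,\qquad\lambda=(p\zeta_n/c)^{1/(1+\beta)} .
\]
In the latter case the SVM with kernel $K$ attains it too, up to a factor $\kappa^2$.
\end{theorem}

Since the lower bound holds for every kernel, no assumption on eigenvalue decay can improve the rate. It is proved with two-valued responses, so it does not exclude faster rates under density conditions. The tuning uses $(c,\beta,\rho)$, and we do not address adaptation to these parameters.

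\begin{remark}[Weak convergence]\label{rem:weak}
The conclusion also holds if $\eta$ is replaced by $\bar\varepsilon$ in \eqref{eq:class}. The constants then depend on $\tau$ and $c$ as well, and the SVM with kernel $K$ is optimal for $\zeta_n\le p$ even if $\kappa=\infty$.
\end{remark}

\begin{remark}[Comparison with \eqref{eq:LDS}]
On $\mathcal P$ one has $B(n,k,\lambda)\lesssim(k/n)^\rho/\lambda$, which gives the middle column of the table in the introduction. This estimate of $B$ is tight. Take $Y=0$, $\|X\|$ unit Pareto, and two angles $\theta_0,\theta_1$ with $K_{\theta_0},K_{\theta_1}$ linearly independent. Given $\|X\|$, let the angle be $\theta_1$ with probability $1/2+\epsilon\|X\|^{-\rho}$, for a small $\epsilon>0$. The ball of radius $1/(2\lambda)$ contains an $h$ with $h(\theta_0)=0$ and $-h(\theta_1)\asymp1/\lambda$. Hence $B\gtrsim(k/n)^\rho/\lambda$, uniformly in $\tau\ge1/2$.
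\end{remark}

\subsection{Relative error at extreme levels}
For heavy tailed responses, $h_\infty$ diverges as $\tau\to1$, and the natural measure of accuracy is the relative error. The next result needs no smoothness of $h_\infty$ and applies to the Gaussian kernel.

\begin{corollary}\label{cor:ratio}
Suppose that \eqref{eq:tail} holds for some $\nu>0$ and some continuous $s>0$, and that $\HH$ is dense in $\mathcal C(\Sp)$. Let $p\to0$ and $k$ depend on $n$, with Assumption~\ref{as:reg} holding at each level $1-p$. Put $z_n=\eta(4k/n)^2+1/k$ and $\lambda=p^{1/\nu}\sqrt{pz_n}$. If $z_n/p\to0$, then
\[
\int\Big|\frac{\hh(\theta)}{h_\infty(\theta)}-1\Big|\ud P_\infty\longrightarrow0\quad\text{in probability.}
\]
\end{corollary}

In this setting the excess risk must be negligible compared with $p^{1-1/\nu}$, and an accurate predictor has norm at least of order $p^{-1/\nu}$. The bound \eqref{eq:LDS} can therefore reach this accuracy only if $kp^2\to\infty$. For a Cauchy vector in Example~\ref{ex:missing}, it thus requires at least $p\gg n^{-1/2}$, whereas Corollary~\ref{cor:ratio} with $k\asymp n^{4/5}$ covers all $p\gg n^{-4/5}$.

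\appendix
\section{Proofs of the results in Section \ref{sec:frame}}

\begin{proof}[Proof of Lemma~\ref{lem:eps}]
The functions $\varphi_h(\theta,y)=\ell(y,h(\theta))/(1+\nh h)$, $h\in\HH$, are bounded by $1$ and satisfy
\begin{equation}\label{eq:equi}
|\varphi_h(\theta,y)-\varphi_h(\theta',y')|\le|y-y'|+\nh{K_\theta-K_{\theta'}} .
\end{equation}
On a separable metric space, weak convergence of probabilities is uniform over every uniformly bounded equicontinuous class \citep{Rao}. Thus $\varepsilon(P_t)\to0$ as $t\to\infty$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:stats}}

\subsection{Proofs of Lemma~\ref{lem:dual} and Proposition~\ref{prop:dec}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The functional $F$ is continuous and strongly convex, so it has a unique minimizer.

1. Let $\mathcal C$ be the set of vectors $\int(a-p)K_\theta\ud\mu$ with $a$ admissible for $h_\mu$. It is the image of a closed bounded convex subset of $L^2(\mu)$ under a continuous affine map, so it is convex and weakly compact. By dominated convergence, the one-sided derivative of $F$ at $h_\mu$ in a direction $g$ is
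\[
\langle2\Lambda h_\mu,g\rangle-\min_{w\in\mathcal C}\langle w,g\rangle .
\]
This is nonnegative for every $g$. The separation theorem then gives $2\Lambda h_\mu\in\mathcal C$.

2. If $g\ge1$ on $\Sp$, then
\[
\int a\ud\mu\le\int ag\ud\mu=p\int g\ud\mu+2\Lambda\langle h_\mu,g\rangle\le\nh g\,(p|\mu|+2\Lambda\nh{h_\mu}).
\]

3. Admissibility gives $(y-h_0)_+=a_0(y-h_0)$, and $\psi_h=(y-h)_+-a_0(y-h)$. Hence
\[
\ell(y,h)-\ell(y,h_0)=\psi_h-(a_0-p)(h-h_0).
\]
Integrating and expanding the penalty gives \eqref{eq:identity}. Put $g=h_\mu-h_0$. Since $F(h_\mu)\le F(h_0)$, we get $\int\psi_{h_\mu}\ud\mu\le\nh G\nh g-\Lambda\nh g^2\le\nh G^2/(4\Lambda)$. The same identity centered at $h_\mu$, with the weights of item 1, gives $F(h_0)-F(h_\mu)\ge\Lambda\nh g^2$. Adding this to \eqref{eq:identity} at $h=h_\mu$ yields $2\Lambda\nh g^2\le-\langle G,g\rangle$, which is the bound on $\nh g$.
\end{proof}

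\begin{proof}[Proof of Proposition~\ref{prop:dec}]
Write $E=\exc(h)+\lambda\nh h^2$, $\varepsilon=\varepsilon(Q)$ and $h^\circ=h_{\lambda,P_\infty}$. Since $\exc\ge0$, we have $\lambda\nh h^2\le E$ and $\lambda\nh{h^\circ}^2\le\app(\lambda)$. Using $D_Q\ge0$ and $\varepsilon z\le\lambda z^2/2+\varepsilon^2/(2\lambda)$,
\begin{align*}
E-\app(\lambda)&\le D_Q(h)-D_Q(h^\circ)+\varepsilon\,(2+\nh h+\nh{h^\circ})\\
&\le D_Q(h)+2\varepsilon+\frac{E+\app(\lambda)}2+\frac{\varepsilon^2}{\lambda}.
\end{align*}
Rearranging gives the claim.
\end{proof}

\subsection{A lemma on orders of removal}

\begin{lemma}\label{lem:order}
Let $J_0$ be a set with $m\ge1$ elements and let $u_l\ge0$ for $l\in J_0$. For each nonempty $J\subset J_0$, let weights $a_l(J)\in[0,1]$, $l\in J$, be given, with sum $W(J)$. Suppose that
\begin{equation}\label{eq:hyp}
l\in J\ \text{ and }\ u_l>W(J)\quad\Longrightarrow\quad a_l(J)=1 .
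\end{equation}
Then
\[
\prod_{l\in J_0}\min(u_l,m)\le e^m\sum_{(l_1,\dots,l_m)}\ \prod_{j=1}^m a_{l_j}(\{l_1,\dots,l_j\}),
\]
where the sum runs over the $m!$ orderings of $J_0$.
\end{lemma}

\begin{proof}
Truncating the $u_l$ preserves \eqref{eq:hyp}, and the claim is trivial if one of them is zero. So assume that $0<u_l\le m$ for all $l$. Let $\Pi(J)$ be the analogous sum over the orderings of $J$, with $\Pi(\emptyset)=1$, and let $w_j=\min_{|J|=j}W(J)\le m$. Singling out the last element of an ordering gives $\Pi(J)=\sum_{l\in J}a_l(J)\,\Pi(J\setminus\{l\})$. By induction on $|J|$,
\[
\Pi(J_0)\ge w_1\cdots w_m .
\]

For $z>0$, let $N(z)=\#\{l:u_l\ge z\}$. Suppose that $w_j<z$, and choose $J$ of size $j$ with $W(J)<z$. This set contains at least $j-m+N(z)$ indices with $u_l\ge z$, and each of them has weight one by \eqref{eq:hyp}. Thus the integer $j-m+N(z)$ is at most $W(J)<z$, so $j\le m-N(z)+\lceil z\rceil-1$. It follows that
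\begin{equation}\label{eq:count}
\#\{j:w_j\ge z\}\ge N(z)-(\lceil z\rceil-1).
\end{equation}
Let $z_0=\min(1,\min_lu_l)$. At $z=z_0$, \eqref{eq:count} shows that every $w_j$ is at least $z_0$. Integrating \eqref{eq:count} against $\mathrm dz/z$ over $[z_0,m]$ gives
\[
\sum_{j}\log\frac{w_j}{z_0}\ge\sum_l\log\frac{u_l}{z_0}-\int_1^m\frac{\lceil z\rceil-1}{z}\ud z\ge\sum_l\log\frac{u_l}{z_0}-m .
\]
Hence $\prod_lu_l\le e^m\prod_jw_j\le e^m\,\Pi(J_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
We work conditionally on $T$. As $\|X\|$ has no atom, the $k$ retained pairs, listed in their original order, are independent with law $P:=P_T$. Call them $Z_i=(\Theta_i,Y_i)$, $i\in S=\{1,\dots,k\}$, and write $h^*=h_{\lambda,Q}$.

By Lemma~\ref{lem:dual}(1), both $\hh$ and $h^*$ have norm at most $1/(2\lambda)$. So $D_Q(\hh)\le5/(4\lambda)$, which settles the case $\zeta>1$, where $V=1$. Assume now that $\zeta\le1$. Since $\kappa\ge1$, we have $V\ge\max(p,\zeta)$. Put
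\[
\Lambda=\lambda k,\qquad m=\lceil\log(3/\delta)\rceil\le3k\zeta,\qquad\gamma=\frac{m}{2\Lambda}\le\frac{3\zeta}{2\lambda},\qquad\sigma=22\sqrt{V\zeta}.
\]
We use two properties of $\hel=\hel(P,Q)$. If $0\le\varphi\le M$ and $\xi$ is a bounded $\HH$-valued function, then
\begin{equation}\label{eq:hell}
P\varphi\le2Q\varphi+2M\hel^2,\qquad
\nh{P\xi-Q\xi}\le\hel\Big(\sqrt{P\nh\xi^2}+\sqrt{Q\nh\xi^2}\Big).
\end{equation}
The first follows from $\mathrm dP\le2\,\mathrm dQ+2(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, and also holds with $P$ and $Q$ exchanged. The second follows from the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Step 1: the gradient at $h^*$.}
Let $a^*$ be given by Lemma~\ref{lem:dual}(1) for the measure $Q$ and the penalty $\lambda$. From now on $\psi_h$ is defined with $a_0=a^*$. Put $\xi=(a^*-p)K_\theta$, so that $Q\xi=2\lambda h^*$ and $\nh\xi^2\le\min(1,a^*+p)$. Lemma~\ref{lem:dual}(2) and \eqref{eq:hell} give
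\[
Qa^*\le2V,\quad Pa^*\le6V,\quad Q\nh\xi^2\le3V,\quad P\nh\xi^2\le7V,\quad\nh{P\xi-Q\xi}\le5\sqrt{V\zeta}.
\]

We recall Bernstein's inequality in a separable Hilbert space \citep[Theorem 6.14]{SC08}. Consider $k$ independent centered vectors with norms at most $M$ and second moments at most $s^2$. With probability at least $1-e^{-m}$, their average has norm at most $\sqrt{2s^2m/k}+\sqrt{s^2/k}+2Mm/(3k)$. For the vectors $\xi(Z_i)-P\xi$ we may take $M=2$ and $s^2=7V$, and the bound is at most $14\sqrt{V\zeta}$. Thus the event
\[
\Omega_0=\Big\{\Big\lVert\frac1k\sum_{i\in S}\xi(Z_i)-2\lambda h^*\Big\rVert_\HH\le19\sqrt{V\zeta}\Big\}
\]
has probability at least $1-e^{-m}$.

\medskip\noindent\textbf{Step 2: enlarged samples.}
Draw further independent observations $Z_l$ with law $P$, for $l\in J_0=\{k+1,\dots,k+m\}$. For $S\subset I\subset S\cup J_0$, let $h_I$ be the minimizer in Lemma~\ref{lem:dual} for $\mu=\sum_{i\in I}\delta_{Z_i}$. The penalty is $\Lambda=\lambda k$ for every $I$, and $h_S=\hh$.

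Among the weight vectors $(a(Z_i))_{i\in I}$ allowed by item 1, let $(a_i^I)_{i\in I}$ be the one of least Euclidean norm. It is unique because these vectors form a compact convex set. It depends measurably on the observations and is equivariant under their permutations.

Let $G_I=2\Lambda h^*-\sum_{i\in I}\xi(Z_i)$, and call $I$ \emph{good} if $\nh{G_I}\le k\sigma$. This property is symmetric in $(Z_i)_{i\in I}$. On $\Omega_0$ every $I$ is good, because $\nh{G_I}\le\nh{G_S}+m$ and $m\le3k\sqrt{V\zeta}$. For a good $I$, Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:good}
\nh{h_I-h^*}\le\frac{\sigma}{2\lambda},\qquad
\frac1{|I|}\sum_{i\in I}\psi_{h_I}(Z_i)\le\frac{\sigma^2}{4\lambda},\qquad
\frac1{|I|}\sum_{i\in I}a_i^I\le24V .
\end{equation}
The first two bounds come from item 3 and $|I|\ge k$. The third is trivial if $V=1$. Otherwise, item 2 bounds the average by $\kappa(p+2\lambda\nh{h^*}+\sigma)$, and $\kappa\sigma=22\sqrt{V\kappa^2\zeta}\le22V$.

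Next, let $J\subset J_0$ and $I=S\cup J$. Apply item 3 to the sample $S$, with $h_0=h_I$ and the weights $a^I$. The vector $G$ is then $\sum_{l\in J}(a_l^I-p)K_{\Theta_l}$, so
\begin{equation}\label{eq:stab}
\|\hh-h_{S\cup J}\|_\infty\le\frac1{2\Lambda}\sum_{l\in J}|a_l^{S\cup J}-p|\le\gamma .
\end{equation}

Finally, we split $\psi_{\hh}$ according to the size of the residual $r(\theta,y)=y-\hh(\theta)$. Put
\[
\varphi=(1-a^*)(r-\gamma)_++a^*(-r-\gamma)_+,\qquad u=(2\Lambda r-mp)_+ .
\]
Since $\min(r_+,\gamma)\le\gamma p+\min(u,m)/(2\Lambda)$, we have pointwise
\begin{equation}\label{eq:split}
\psi_{\hh}\le\varphi+\gamma a^*+\min(r_+,\gamma)\le\varphi+\gamma(a^*+p)+\frac{\min(u,m)}{2\Lambda}.
\end{equation}
The functions $\varphi$ and $u$, and the event $\Omega_0$, depend only on $(Z_i)_{i\in S}$.

\medskip\noindent\textbf{Step 3: large residuals.}
Let $I_j=\{1,\dots,k+j\}$ for $1\le j\le m$. By \eqref{eq:stab}, $\varphi\le\psi_{h_{I_m}}$. Therefore
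\[
\EE\big[\un_{\Omega_0}(P\varphi)^m\big]
=\EE\Big[\un_{\Omega_0}\prod_{l\in J_0}\varphi(Z_l)\Big]
\le\EE\Big[\un_{\{I_m\text{ good}\}}\prod_{l\in J_0}\psi_{h_{I_m}}(Z_l)\Big].
\]
By exchangeability, the last product may be replaced by its average over all subsets of $I_m$ of size $m$. Maclaurin's inequality bounds this average by the $m$th power of the arithmetic mean, which is at most $(\sigma^2/(4\lambda))^m$ by \eqref{eq:good}. Markov's inequality now gives
\begin{equation}\label{eq:large}
\PP\big(\Omega_0\cap\{P\varphi>e\sigma^2/(4\lambda)\}\big)\le e^{-m}.
\end{equation}

\medskip\noindent\textbf{Step 4: small residuals.}
We apply Lemma~\ref{lem:order} with $u_l=u(Z_l)$ and $a_l(J)=a_l^{S\cup J}$. To check \eqref{eq:hyp}, let $l\in J$ and $u_l>W(J)$. By \eqref{eq:stab},
\[
Y_l-\hh(\Theta_l)>\frac{W(J)+mp}{2\Lambda}\ge\|\hh-h_{S\cup J}\|_\infty .
\]
Hence $Y_l>h_{S\cup J}(\Theta_l)$, and admissibility forces $a_l(J)=1$.

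By exchangeability of the added observations, all $m!$ orderings contribute the same expectation. Writing $A_j=a_{k+j}^{I_j}\un_{\{I_j\text{ good}\}}$, we obtain
\[
\EE\big[\un_{\Omega_0}(P\min(u,m))^m\big]
=\EE\Big[\un_{\Omega_0}\prod_{l\in J_0}\min(u_l,m)\Big]
\le e^m\,m!\ \EE[A_1\cdots A_m].
\]
The variables $A_{j+1},\dots,A_m$ are unchanged by permutations of $Z_1,\dots,Z_{k+j}$. Averaging over these permutations replaces $A_j$ by
\[
\un_{\{I_j\text{ good}\}}\frac1{|I_j|}\sum_{i\in I_j}a_i^{I_j}\le24V .
\]
Hence $\EE[A_j\cdots A_m]\le24V\,\EE[A_{j+1}\cdots A_m]$ for each $j$, and $\EE[A_1\cdots A_m]\le(24V)^m$. Using $m!\le m^m$ and Markov's inequality,
\begin{equation}\label{eq:small}
\PP\big(\Omega_0\cap\{P\min(u,m)>24e^2mV\}\big)\le e^{-m}.
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
By \eqref{eq:split}, \eqref{eq:large} and \eqref{eq:small}, with probability at least $1-3e^{-m}\ge1-\delta$, the event $\Omega_0$ occurs and
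\[
P\psi_{\hh}\le\frac{e\sigma^2}{4\lambda}+\gamma\,(7+24e^2)V\le\frac{CV\zeta}{\lambda}.
\]
The function $\psi_h$ is $1$-Lipschitz in $h(\theta)$ and vanishes for $h=h^*$. So $0\le\psi_{\hh}\le\sigma/(2\lambda)$ on $\Omega_0$. Apply \eqref{eq:identity} to $Q$, for which $G=0$, and then \eqref{eq:hell} and \eqref{eq:good}:
\[
D_Q(\hh)=Q\psi_{\hh}+\lambda\nh{\hh-h^*}^2\le2P\psi_{\hh}+\frac{\sigma\hel^2}{\lambda}+\frac{\sigma^2}{4\lambda}.
\]
Since $\sigma\le22V$ and $\hel^2\le\zeta$, the right side is at most $CV\zeta/\lambda$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=3\app(\lambda)+4\varepsilon(Q)+2\varepsilon(Q)^2/\lambda$, and let $C_0$ be the constant of Theorem~\ref{thm:var}. On the event of that theorem, Proposition~\ref{prop:dec} bounds the left side by $\Gamma+2C_0V\zeta/\lambda$. If $\kappa p+\kappa^2\zeta\ge1$, we conclude with $V\le1$. Otherwise, apply Proposition~\ref{prop:dec} to $h^*=h_{\lambda,Q}$. This gives $\lambda\nh{h^*}^2\le\Gamma$, and so
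\[
2C_0\kappa\zeta\nh{h^*}\le\frac{\lambda\nh{h^*}^2}{3}+\frac{3C_0^2\kappa^2\zeta^2}{\lambda}\le\frac\Gamma3+\frac{3C_0^2\kappa^2\zeta^2}{\lambda}.
\]
The left side of the theorem is then at most $4\Gamma/3+C\zeta(\kappa p+\kappa^2\zeta)/\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $U$ be the survival function of $\|X\|$ evaluated at $T$. It is the $(k+1)$th smallest of $n$ independent uniform variables. If $4k<n$, Chernoff's bound gives
\[
\PP(U>4k/n)=\PP\big(\mathrm{Bin}(n,4k/n)\le k\big)\le e^{-4k}(4e)^k\le e^{-k}\le\delta .
\]
If $4k\ge n$, this probability is zero. On $\{U\le4k/n\}$ we have $\hel(P_T,P_\infty)\le\eta$ and $\varepsilon(P_T)\le\bar\varepsilon$. Theorem~\ref{thm:main} then gives \eqref{eq:strong} with $Q=P_\infty$, and \eqref{eq:weak} with $Q=P_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} and Remark~\ref{rem:weak}}
Put $x=\log(1/\delta)>2$, and note that $x/\zeta_n=n\zeta_n^{1/(2\rho)}$.

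\medskip\noindent\textbf{Upper bound for $\zeta_n\le p$.}
Since $\zeta_n\le1/2$, the stated $k$ satisfies $\log(2/\delta)\le2x-1\le k<n$. Moreover, $\eta(4k/n)^2+\log(2e/\delta)/k\lesssim\zeta_n$. By \eqref{eq:strong} with $\delta/2$ in place of $\delta$, with probability at least $1-\delta$,
\[
\exc(\hh)\lesssim c\lambda^\beta+\kappa^2\frac{p\zeta_n}{\lambda}=(1+\kappa^2)\,c^{\frac1{1+\beta}}(p\zeta_n)^{\frac\beta{1+\beta}} .
\]
For the kernel $(1+K)/2$, we have $\kappa^2\le2$ and the approximation error is at most $2c\lambda^\beta$.

\medskip\noindent\textbf{Upper bound for $\zeta_n>p$.}
Take $\lambda=(p^2/c)^{1/(1+\beta)}$ and $M=\sqrt{c\lambda^{\beta-1}}$, so that $pM=c\lambda^\beta$. The function $h^\circ=h_{\lambda,P_\infty}$ satisfies $\exc(h^\circ)\le c\lambda^\beta$ and $\|h^\circ\|_\infty\le M$. The slope of $\ell(y,\cdot)$ is at most $p$. So the constant predictor $M$ has excess risk at most
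\[
\exc(h^\circ)+2pM\le3c\lambda^\beta=3c^{\frac1{1+\beta}}p^{\frac{2\beta}{1+\beta}}.
\]

\medskip\noindent\textbf{Lower bound.}
We use two laws that differ only in the far tail, in the spirit of \citet{HW}. Put
\[
\bar\zeta=\min(p,\zeta_n),\quad c_0=\min\Big(\frac{b^2}8,\frac1{100}\Big),\quad\Delta=\sqrt{c_0p\bar\zeta},\quad t_0=\bar\zeta^{-\frac1{2\rho}},\quad M=\big(c\Delta^{\beta-1}\big)^{\frac1{1+\beta}} .
\]
Then $\Delta\le p/10$ and $t_0>1$. Choose $\theta_0$ with $K(\theta_0,\theta_0)=1$, and let $X=R\theta_0$ with $R$ unit Pareto. Under the law $P^\pm$, let $Y\in\{-M,M\}$ with
\[
\PP(Y=M\mid R)=p\pm\Delta\un_{\{R\ge t_0\}} .
\]
The standing assumptions hold, with $h_\infty\equiv\pm M$.

We check \eqref{eq:class}. As a function of the prediction $z$ at $\theta_0$, the limiting excess risk is convex, and it equals $\Delta(M\mp z)$ on $[-M,M]$. Taking $h=0$ and $h=\pm MK_{\theta_0}$ gives
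\[
\app(\lambda)\le\min(\Delta M,\lambda M^2)\le(\Delta M)^{1-\beta}(\lambda M^2)^\beta=c\lambda^\beta .
\]
For Bernoulli laws with parameters $\pi'$ and $\pi$, both $\hel^2$ and the Kullback--Leibler divergence are at most the $\chi^2$ divergence $(\pi'-\pi)^2/(\pi(1-\pi))$. For $\pi=p\pm\Delta$ we have $\pi(1-\pi)\ge p/8$. Now $P_t=P_\infty$ for $t\ge t_0$, while for $t<t_0$,
\[
\hel^2(P_t,P_\infty)\le8\Delta^2/p\le b^2t_0^{-2\rho}\le b^2\,\PP(\|X\|\ge t)^{2\rho}.
\]
So both laws belong to $\mathcal P$. The divergence between the two laws of the sample satisfies
\[
\mathrm{KL}\le\frac n{t_0}\cdot\frac{32\Delta^2}{p}=32c_0\,n\bar\zeta^{1+\frac1{2\rho}}\le0.32\,x<\log\frac1{4\delta},
\]
where the last inequality uses $\delta\le1/8$. By the Bretagnolle--Huber inequality \citep[Theorem 2.2]{Tsy}, every test errs with probability at least $e^{-\mathrm{KL}}/4>\delta$ under one of the two laws.

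By convexity, the excess risk of a prediction $z$ at any $R\ge t_0$ is at least $\Delta(M\mp z)$, for all $z\in\R$. The two conditional excess risks thus sum to at least $2\Delta M$. The law of $X$ is the same under $P^+$ and $P^-$, so the two asymptotic excess risks of any predictor also sum to at least $2\Delta M$. Given $\widehat f$, consider the test that selects $P^+$ when the excess risk of $\widehat f$ under $P^+$ is below $\Delta M$. Whenever this test errs, the true excess risk is at least $\Delta M$. Therefore
\[
\mathcal M\ge\Delta M=c^{\frac1{1+\beta}}(c_0p\bar\zeta)^{\frac\beta{1+\beta}}\ge\sqrt{c_0}\,c^{\frac1{1+\beta}}(p\bar\zeta)^{\frac\beta{1+\beta}} .
\]

\medskip\noindent\textbf{The class defined by $\bar\varepsilon$.}
We have $|\ell(M,z)-\ell(-M,z)|\le|z|$. So the two laws above satisfy $\varepsilon(P_t)\le\Delta\le bt_0^{-\rho}$ for $t<t_0$, and the lower bound is unchanged. So is the bound for the constant predictor. For $\zeta_n\le p$, use \eqref{eq:weak} with the same $k$ and $\lambda$. The additional term is $\bar\varepsilon\lesssim\zeta_n^{1/2}\le\zeta_n^{\beta/(1+\beta)}$. \qed

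\subsection{Proof of Corollary~\ref{cor:ratio}}
Let $r_n=p^{-1/\nu}$ and $\bar F_\theta(y)=\PP(Y_\infty>y\mid\Theta_\infty=\theta)$. By \eqref{eq:tail}, uniformly in $\theta$,
\begin{equation}\label{eq:unif}
\frac{h_\infty(\theta)}{r_ns(\theta)}\to1,\qquad\frac{\bar F_\theta(wh_\infty(\theta))}{p}\to w^{-\nu}\quad\text{for each }w>0 .
\end{equation}
The conditional risk of a prediction $z$ has right derivative $p-\bar F_\theta(z)$. Hence, for large $n$,
\begin{equation}\label{eq:calib}
\exc(h)=p\int h_\infty(\theta)\int_1^{h(\theta)/h_\infty(\theta)}\Big(1-\frac{\bar F_\theta(wh_\infty(\theta))}{p}\Big)\ud w\ud P_\infty .
\end{equation}
The inner integrand is nondecreasing in $w$. It is nonpositive for $w<1$ and nonnegative for $w\ge1$.

Fix $\epsilon\in(0,1/2)$ and choose $g\in\HH$ with $\|g/s-1\|_\infty\le\epsilon/2$. By \eqref{eq:unif}, for large $n$ we have $\|r_ng/h_\infty-1\|_\infty\le\epsilon$, and the inner integrand is at most $2^\nu$ in absolute value for $w\ge1/2$. Thus
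\[
\app(\lambda)\le\exc(r_ng)+\lambda r_n^2\nh g^2\le pr_n\Big(2^{\nu+1}\|s\|_\infty\,\epsilon+\nh g^2\sqrt{z_n/p}\Big).
\]
As $\epsilon$ is arbitrary, $\app(\lambda)=o(pr_n)$. Also $pz_n/\lambda=pr_n\sqrt{z_n/p}=o(pr_n)$, and $\kappa<\infty$ because $\HH$ is dense. Since $k\to\infty$, we may apply \eqref{eq:strong} for each fixed $\delta$. This shows that $\exc(\hh)/(pr_n)\to0$ in probability.

Conversely, use monotonicity and \eqref{eq:unif} at $w=1\pm\epsilon$. For large $n$, the inner integrand in \eqref{eq:calib} is bounded away from zero on $\{|w-1|\ge\epsilon\}$, uniformly in $\theta$. So there is $c_\epsilon>0$ such that
\[
\exc(\hh)\ge c_\epsilon\,pr_n\int\Big(\Big|\frac{\hh}{h_\infty}-1\Big|-\epsilon\Big)_+\ud P_\infty .
\]
The last integral tends to zero in probability for every $\epsilon$, which proves the claim. \qed

\end{document}
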